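\documentclass[english]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Solving time of the clipped perceptron\\ with weak or no reinforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a perceptron with $N$ binary synapses which learns a binary teacher on-line, from uniformly random binary inputs. It uses the clipped perceptron rule (CP) together with an unsupervised reinforcement of rate $p_r$ (CP+R), and its hidden variables are bounded by $K$. For $0\le p_r\le(N\log N)^{-1/2}$ and $\sqrt N\le K\le\infty$, we prove that learning is governed by the single parameter $\kappa=p_r\sqrt N+(\log N)/N$. If $K$ exceeds a large multiple of $\sqrt{N/\kappa}$, the teacher is found exactly after order $N\kappa^{-3/2}$ examples and order $N/\kappa$ errors, with matching upper and lower bounds in probability. If $K$ is below a small multiple of $\sqrt{N/\kappa}$, at least $\exp(cN^2/K^2)$ examples are needed. In particular CP with unbounded hidden variables, which was not observed to converge in simulations, does converge, in a time of order $N^{5/2}/(\log N)^{3/2}$. The proofs concern the finite system and use no mean-field approximation.
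\end{abstract}

\section{Introduction}

A binary synapse cannot record a small correction. The usual remedy is to give it a hidden integer variable, to apply the perceptron update to that variable, and to use its sign as the weight. This is the clipped perceptron (CP). The same device, under the names of straight-through training and BinaryConnect \cite{cbd}, is a standard way of training networks with binary weights.

The SBPI algorithm of Baldassi, Braunstein, Brunel and Zecchina \cite{bbbz} adds to CP a meta-plastic rule which moves the hidden variables away from zero, and performs much better. Baldassi \cite{bal} looked for the reason in the generalization problem, where a teacher labels a fresh random input at every step. He found that the extra rule acts as an unsupervised reinforcement, and introduced the algorithm CP+R, in which each hidden variable is simply pushed away from zero with probability $p_r$ per step. For a particular rate of order $N^{-1/2}$, his mean-field calculation gives a solving time of order $N\sqrt{\log N}$. For CP, neither the calculation nor the simulations showed convergence.

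The comparison was thus left with only one side known. It was not determined whether CP converges at all, how much time reinforcement saves, or how weak it can be and still matter. The mean-field equations are not suited to these questions, because CP stops through a rare fluctuation of a few synapses.

Here we answer all three, for every rate $0\le p_r\le(N\log N)^{-1/2}$. With unbounded hidden variables, the solving time is of order
\[
N\Big(p_r\sqrt N+\frac{\log N}{N}\Big)^{-3/2}.
\]
Hence CP converges, in a time of order $N^{5/2}/(\log N)^{3/2}$, and reinforcement starts to matter at $p_r\approx N^{-3/2}\log N$. Among bounds $K\ge\sqrt N$ on the hidden variables, we also find the order at which this law gives way to a super-polynomial solving time. For CP it is $N/\sqrt{\log N}$, far above the $\sqrt N$ used with reinforcement in \cite{bal}. As a consequence, there are values of $K$ at which reinforcement reduces the solving time from almost exponential to almost linear.

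Earlier analyses of on-line learning with discrete weights mostly treat rules in which the clipped weights do not drive the update. Kinzel and Urbanczik \cite{ku} studied a bounded Hebb rule, which reaches a finite overlap with order $\sqrt N$ states. Rosen-Zvi and Kanter \cite{rk} train a continuous student and clip it afterwards; they point out that their assumption on the distribution of the weights fails when the update uses the clipped student. Jeong, Xin and Yin \cite{jxy} give rigorous guarantees for straight-through training in a different model, with a fixed Gaussian sample: order $N^2$ examples suffice to recover the planted weights from averaged iterates. The exponent $-1/3$, which we find in the learning curve, is classical for the continuous perceptron \cite{baum,evb}. We know of no earlier determination of the solving time of CP.

The difference between the drifts of right and wrong synapses is taken from \cite{bal}; we use it in an exact form. The other ingredients are standard: convex Lyapunov functions, Lindley's time reversal \cite{lindley}, and exponential supermartingales. The main step is to combine them so that the number of wrong synapses is controlled down to order $\log N$, although all synapses are coupled through the error signal.

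The paper is organized as follows. Sects.~2 and 3 define the algorithms and state the results. Sect.~4 computes the effect of one example, and Sect.~5 bounds the average dynamics. Sect.~6 reduces the histogram of the hidden variables to a problem for one synapse. Sect.~7 proves the lower bounds, including those for bounded hidden variables. Sects.~8 and 9 prove the upper bounds, one for each of the two ways in which learning ends. The last section is a summary.

\section{The CP and CP+R learning algorithms}

Let $N$ be odd. Synapse $i$ has a hidden variable $z_i\in\mathbb Z+\frac12$, which is $h_i/2$ in the notation of \cite{bal}, and a weight $w_i=\sign z_i$. We require $|z_i|\le K$, where $K$ is a half-integer or $\infty$, and write $[\,\cdot\,]_K$ for clipping to $[-K,K]$.

At each step a fresh input $\xi$, uniform on $\{\pm1\}^N$, is labelled by a teacher $w^T\in\{\pm1\}^N$. Put $x=\xi\,\sign(w^T\cdot\xi)$. The student then applies two rules:
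\begin{enumerate}
\item[(R)] independently for each $i$, with probability $p=p_r$, set $z_i\leftarrow[z_i+w_i]_K$;
\item[(E)] if $w\cdot x<0$ (an \emph{error}), set $z_i\leftarrow[z_i+x_i]_K$ for all $i$.
\end{enumerate}
Rule (R) never changes $w$. The algorithm is CP+R, and for $p=0$ it is CP. As in \cite{bal}, the initial values $z_i=\pm\frac12$ are independent and uniform.

\section{Definition of the solving time and results}

By symmetry we take $w^T=(1,\dots,1)$, so that synapse $i$ is \emph{wrong} when $z_i<0$. The number of wrong synapses is denoted by $d$. We write $d(t)$ for its value after $t$ steps, and $d_r$ for its value after $r$ errors. The probability of an error, that is, the generalization error, depends only on $d$. We call it $\epsilon(d)$, and put $\epsilon_t=\epsilon(d(t))$.

The \emph{solving time} $T$ is the first $t$ with $d(t)=0$; after it, $w$ never changes. Let $s(t)$ be the number of errors in the first $t$ steps, and $M=s(T)$. Throughout the paper
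\begin{equation}\label{range}
\rho=p\sqrt N\in\big[0,(\log N)^{-1/2}\big],\qquad K\ge\sqrt N,\qquad \kappa=\rho+\frac{\log N}{N}.
\end{equation}

\begin{theorem}\label{main}
For every $\delta>0$ there are $c,C,N_0>0$ such that, for all odd $N\ge N_0$ and all $p,K$ satisfying \eqref{range}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $T\ge cN\kappa^{-3/2}$ and $M\ge cN/\kappa$.
\item[(b)] If $K\ge C\sqrt{N/\kappa}$, then $T\le CN\kappa^{-3/2}$ and $M\le CN/\kappa$.
\item[(c)] If $K\le c\sqrt{N/\kappa}$, then $T\ge\exp(cN^2/K^2)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{curve}
Assume \eqref{range} and $K=\infty$. For every $\delta>0$ there are $c,C>0$ such that, for large odd $N$ and $N\le t\le cN\kappa^{-3/2}$,
\[
\Prob\big(\epsilon_t\ge c(N/t)^{1/3}\big)\ge1-\delta,\qquad
\frac1t\sum_{t'<t}\E\,\epsilon_{t'}\le C(N/t)^{1/3}.
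\]
\end{theorem}

For CP with $K=\infty$, Theorem~\ref{main} says that $T$ is of order $N^{5/2}/(\log N)^{3/2}$ and $M$ of order $N^2/\log N$. At $N=32001$, the size simulated in \cite{bal}, the first expression is about $1.7\times10^5N$, while the histograms shown there stop at time $25N$.

Since $N\kappa\ge\log N$, the bound in (c) is super-polynomial as soon as $K=o(\sqrt{N/\kappa})$. For an example, let $K$ be a large multiple of $\sqrt N(\log N)^{1/4}$. Then CP needs $\exp(cN/\sqrt{\log N})$ examples, whereas CP+R with $p=(N\log N)^{-1/2}$ needs $O(N(\log N)^{3/4})$.

The following heuristic explains the exponents. After $s$ errors, the hidden variables are spread over a width $\sqrt s$, with density $N/\sqrt s$ near the origin. A wrong synapse gains about $1/\sqrt d$ per error, so the wrong synapses fill a layer of depth $\sqrt d$. Thus $d\approx\sqrt d\,N/\sqrt s$, which gives
\[
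d\approx N^2/s,\qquad \epsilon\approx\sqrt{N/s},\qquad t\approx s^{3/2}/\sqrt N .
\]
This regime ends in one of two ways. The displacement $pt$ due to reinforcement reaches $\sqrt s$ when $s\approx N/\rho$. A fluctuation empties the layer with probability $e^{-\Theta(d)}$, and so occurs when $d\approx\log N$, that is, when $s\approx N^2/\log N$.

In the proofs, $c$ and $C$ are positive absolute constants which may change from line to line; numbered constants are fixed. We always take $N$ large, and $o(1)$ is uniform in $p$ and $K$.

\section{Effect of a single example}

Let $\beta=\E x_1=2^{1-N}\binom{N-1}{(N-1)/2}\sim\sqrt{2/(\pi N)}$. By \eqref{range}, $p\le\beta/2$.

\begin{lemma}\label{one}
Fix a state with $d\ge1$.
\begin{enumerate}
\item[(i)] $\E[x_i\one_{\rm err}]=\beta\,\one\{z_i<0\}$.
\item[(ii)] $c\sqrt{d/N}\le\epsilon(d)\le C\sqrt{d/N}$.
\item[(iii)] For all $a\in\mathbb R^N$, $\E\big[e^{a\cdot(x-\E[x\mid{\rm err}])}\mid{\rm err}\big]\le e^{C_0|a|^2}$.
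\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $x\one_{\rm err}=\frac12\xi\,(\sign(w^T\cdot\xi)-\sign(w\cdot\xi))$, and $\E[\xi_i\sign(w\cdot\xi)]=\beta w_i$.

(ii) Let $A_+$ and $A_-$ be the sums of the coordinates of $\xi$ over the right and the wrong synapses. An error occurs exactly when $|A_-|>|A_+|$. For $d>N/2$, this has probability at least $c$.

Let $d\le N/2$. Given $|A_-|=b$, exactly $b$ values of $A_+$ of the correct parity give an error. Their total probability lies between $c\min(b/\sqrt N,1)$ and $Cb/\sqrt N$. Averaging over $b$ proves (ii).

(iii) Given an error, $x$ is distributed as $\xi$ conditioned on $A_->|A_+|$. Under this law, $A_-/\sqrt d$ and $A_+/\sqrt{N-d}$ have bounded sub-Gaussian norms (the second is absent if $d=N$). For $d>N/2$, this holds because the conditioning event has probability at least $c$. For $d\le N/2$, the conditioning multiplies $\Prob(A_-=b)$ by at most $Cb/\sqrt d$, and $|A_+|<A_-$.

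Now $a\cdot\E[x\mid A_+,A_-]$ is a combination of these two variables with coefficients at most $|a|$ in modulus. Its centred exponential moment is therefore at most $e^{C|a|^2}$.

Given $A_+$ and $A_-$, the two parts of $x$ are independent random permutations of fixed vectors. Such variables are negatively associated \cite{jp}; in particular $\E\prod_ie^{a_ix_i}\le\prod_i\E e^{a_ix_i}$ when all $a_i$ have the same sign. Split $a$ into its positive and negative parts, and use Cauchy--Schwarz and Hoeffding's lemma. The centred conditional exponential moment is at most $e^{|a|^2}$, and (iii) follows.
\end{proof}

Thus, given an error, $x_i$ is a fair sign for a right synapse. For a wrong synapse it has mean $\mu(d)=\beta/\epsilon(d)$, where for some $C_1\ge1$
\begin{equation}\label{mu}
c/\sqrt d\le\mu(d)\le\min\big(1,C_1/\sqrt d\big).
\end{equation}
In particular, $\epsilon(d)\ge\beta\ge2p$ until time $T$.

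Let $\Delta=\eta w_i+x_i\one_{\rm err}$ be the increment of $z=z_i$ in one step if clipping is ignored. Here $\eta\in\{0,1\}$ indicates reinforcement. We have $|\Delta|\le2$ and, before time $T$,
\begin{equation}\label{inc}
\E\Delta=p\ \ (z>0),\qquad \E\Delta=\beta-p\ge\beta/2\ \ (z<0),\qquad \E\Delta^2\le2\epsilon(d).
\end{equation}
The new value $z'$ equals $z+\Delta$, except possibly when $|z|\ge K-1$. If the two differ, then
\begin{equation}\label{clip}
K-1\le z'<z+\Delta\ \ (z>0),\qquad z+\Delta<z'\le-K+1\ \ (z<0).
\end{equation}

The \emph{wait} for an error is the number of steps since the previous one (or since the start), including the step of the error itself. We will use the following form of the Chernoff bound:
\begin{equation}\label{wait}
\parbox{0.8\textwidth}{at most $n$ waits, each spent in states with $\epsilon\ge1/g$, add up to more than $2gn$ with probability at most $e^{-cn}$.}
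\end{equation}

\section{Average dynamics}

For $1\le\sigma\le K-1$, let $\varphi_\sigma(z)=\sigma/2-z$ for $z\le0$ and $\varphi_\sigma(z)=(\sigma-z)_+^2/(2\sigma)$ for $z\ge0$. This function is non-increasing, vanishes beyond $K-1$, and has $\varphi_\sigma''\le1/\sigma$. By \eqref{inc} and \eqref{clip}, before time $T$,
\begin{equation}\label{lyap}
\E\,\varphi_\sigma(z')-\varphi_\sigma(z)\le-\frac\beta2\one\{z<0\}+\frac{\epsilon(d)}\sigma .
\end{equation}
Sum over the synapses and over time. For every stopping time $\zeta\le T$ with finite mean, we get
\begin{equation}\label{occ}
\frac\beta2\,\E\sum_{t<\zeta}d(t)\le N\Big(\sigma+\frac{\E\,s(\zeta)}{\sigma}\Big).
\end{equation}

\begin{lemma}\label{avg}
For all $t\ge1$, $\ \E\,s(t)=\sum_{t'<t}\E\,\epsilon_{t'}\le C\big((t\sqrt N)^{2/3}+t\sqrt N/K\big)$.
\end{lemma}

\begin{proof}
Put $m=\E\,s(t)$. By Lemma~\ref{one}(ii) and Cauchy--Schwarz, $m^2\le C(t/N)\,\E\sum_{t'<t}d(t')$. Then \eqref{occ}, with $\zeta=\min(t,T)$, gives $m^2\le Ct\sqrt N(\sigma+m/\sigma)$. Take $\sigma=\min((t\sqrt N)^{1/3},K-1)$.
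\end{proof}

\section{From one synapse to the histogram}

We now show that many synapses stay wrong, with exponentially small probability of failure. The dynamics is a sequence of \emph{moves}: an R-move in every step, and an E-move in every step with an error. We compare each synapse with a single variable $Z$ steered by an adversary.

A \emph{game} has a prescribed number of E-moves and ends with the last of them. The E-moves are divided into consecutive \emph{blocks}. Each block has a \emph{budget}, which bounds the total number of R-moves in the waits for its E-moves. The adversary sees the past and chooses the type of each move, within the budgets.

An R-move acts on $Z$ by rule (R). An E-move adds a random sign to $Z$ and clips the result. The sign is fair if $Z>0$. If $Z<0$, the adversary chooses its mean: anywhere in $[-1,1]$ in a \emph{free game}, and in $[0,m]$ in an \emph{$m$-game}, where $m\le\frac12$. Given a target set, let $u(z)$ be the smallest probability of ending in the target that the adversary can achieve from $Z=z$.

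Start the true dynamics at a stopping time, and let $I$ be a set of synapses chosen at that time. We say that the dynamics \emph{obeys} the game if it makes the prescribed number of errors within the budgets. In an $m$-game we also require that, at each of these errors, all $x_i$ with $i\in I$ have conditional mean at most $m$.

\begin{lemma}\label{many}
Let $U=\sum_{i\in I}u(z_i)$, evaluated at the starting time. The conditional probability that the dynamics obeys the game and fewer than $U/2$ synapses of $I$ end in the target is at most $e^{-cU}$.
\end{lemma}

\begin{proof}
Let $u(\omega,z)$ be the value of the remaining game after the list $\omega$ of move types has been played, and put $u_i=u(\omega,z_i)$. No allowed move decreases $u_i$ in conditional mean.

Let $f(u)=-\theta(u+u^2/2)$ on $[0,1]$, with $\theta=\min(\frac14,\frac{3}{32C_0})$. Then $f$ is decreasing, $|f'|\le2\theta$, and $e^f$ is concave. We claim that $\exp\sum_{i\in I}f(u_i)$, set to zero once a rule is broken, is a supermartingale.

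In an R-move the synapses move independently, and the claim follows from the concavity of $e^f$.

Consider an E-move, and let $u_i^\pm$ be the next value of $u_i$ when $x_i=\pm1$. For a wrong synapse in a free game, $u_i\le\min(u_i^+,u_i^-)$, so $f(u_i)$ cannot increase. For any other synapse, $x_i$ has mean $\mu_i\in[0,\frac12]$. The next value of $u_i$ then has variance at least $\frac3{16}(u_i^+-u_i^-)^2$. Since $f''=-\theta$, the next value of $f(u_i)$ is at most
\[
f(u_i)-\frac{3\theta}{32}(u_i^+-u_i^-)^2+a_i(x_i-\mu_i),\qquad a_i=\frac{f(u_i^+)-f(u_i^-)}2 .
\]
Here $|a_i|\le\theta|u_i^+-u_i^-|$. By Lemma~\ref{one}(iii), the last terms contribute a factor of at most $\exp(C_0\sum a_i^2)$, which the middle terms cancel. This proves the claim.

The supermartingale starts below $e^{-\theta U}$. If the game is obeyed and $n$ synapses end in the target, it ends at $e^{-3\theta n/2}$. Markov's inequality gives the bound $e^{-\theta U/4}$.
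\end{proof}

We need the values of two games. In the first the synapse has to end close to the origin, and in the second it has to end below it.

\begin{lemma}\label{near}
There is $c_1>0$ with the following property. Let $1\le\ell\le\sigma$, with $\ell$ an integer. Consider a free game with $r$ E-moves, where $r\le\sigma^2$ or $K\le\sigma$. Let $\bar H(n)$ be $p$ times the total budget of the blocks which meet the last $n$ E-moves. Suppose that, for some $W\ge1$,
\begin{equation}\label{budget}
\bar H(n)\le\frac\ell4+c_1\Big(\frac n\sigma+\frac{\min(n,W)}{\sqrt W}\Big)\qquad(1\le n\le r).
\end{equation}
Then, for the target $\{Z<\ell\}$, we have $u(z)\ge c\ell/\sigma$ for all $z\le\frac12$.
\end{lemma}

\begin{proof}
Draw independent fair signs $\chi_1,\dots,\chi_r$, and use $\chi_j$ in the $j$th E-move whenever $Z>0$. Give each block its own supply of independent Bernoulli$(p)$ coins, as many as its budget, to be used in order by its R-moves.

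Let $X_n$ be the sum of the last $n$ signs. Let $H(n)$ be the number of successes among all the coins of the blocks which meet the last $n$ E-moves. Put $G_n=X_n+H(n)$, and let $\tau$ be the first $n$ such that $G_n\ge\ell$, or $G_n\le-K$, or $n=r$. None of these variables depends on the adversary.

Write $Z_j$ for the value after $j$ E-moves, and suppose that $Z_r>\ell$. Let $j$ be the last index with $Z_j\le\frac12$. Since R-moves preserve the sign, $Z_j=\frac12$, and $Z$ is positive from then on. Hence $Z_r\le Z_{r-n}+G_n$ for all $n\le r-j$. It follows that $G_{r-j}\ge\ell$, and that $G_n>-K$ for $n\le r-j$. So $G_\tau\ge\ell$. It therefore suffices to bound from below the probability of $F=\{G_\tau<\ell\}$.

The time $\tau$ is at most the hitting time of $\ell$ by $X$. By reflection, $\Prob(\tau>n)\le C\ell/\sqrt n$, and so $\E\min(\tau,n)\le C\ell\sqrt n$. If $r\le\sigma^2$, this gives
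\[
\E\tau\le C\ell\sigma .
\]
The same bound holds if $K\le\sigma$. In that case any rise of $X$ by $2\sigma$ forces a stop, so the mean remaining time given $\tau>\sigma^2$ is at most $C\sigma^2$.

The coins of a block are independent of the event that $\tau$ reaches that block. Hence $\E H(\tau)=\E\bar H(\tau)$, with $\bar H(0)=0$, and by \eqref{budget} this is at most $\ell/2$ if $c_1$ is small. Also $\E X_\tau=0$ and $\E X_\tau^2=\E\tau$. Therefore
\[
\frac\ell2\le\E(\ell-G_\tau)\le\E\big[(\ell-X_\tau)\one_F\big]\le\sqrt{\Prob(F)\,(\ell^2+\E\tau)},
\]
which gives $\Prob(F)\ge c\ell/\sigma$.
\end{proof}

\begin{lemma}\label{cross}
Let $1\le n\le cN$ and $m=\min(\frac12,C_1/\sqrt n)$. Consider an $m$-game with one block of $n$ E-moves and a budget $b$ such that $pb\le\sqrt n$. For the target $\{Z<0\}$, we have $u(z)\ge c$ for all $z\le\sqrt n$.
\end{lemma}

\begin{proof}
The signs in the game can be coupled below independent signs of mean $m$. Let $X_j$ be the sum of the last $j$ of these. The number of upward reinforcements is at most an independent binomial variable $H$ of mean at most $\sqrt n$. By considering the last clipping at $-K$, if there is one, we see that the final value is at most
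\[
\max\Big(z+X_n,\ -K+\max_{0\le j\le n}X_j\Big)+H .
\]

For $n$ larger than a constant, the central limit theorem gives $\Prob(X_n\le-4\sqrt n)\ge c'$. Since $K\ge\sqrt N$ and $n/N$ is small, Kolmogorov's inequality gives $\max_jX_j\le K-3\sqrt n$ with probability at least $1-c'/2$. Finally, $H\le2\sqrt n$ with probability at least $\frac12$. When all three events hold, the final value is negative.

For bounded $n$, use instead the event that all the signs are $-1$ and $H=0$.
\end{proof}

Playing the two games in succession gives the estimate that we will use.

\begin{lemma}\label{feed}
There is $c_2\in(0,1]$ with the following property. Let $\ell\le\min(\sigma,c\sqrt N)$ be an integer, with $\ell=1$ or $\ell\ge2C_1$, and assume $N\ell/\sigma\ge C$. Let $r\ge\ell^2$, with $r\le\sigma^2$ or $K\le\sigma$. Fix blocks and budgets for the first $r-\ell^2$ errors which satisfy \eqref{budget}, and a budget $b$ for the next $\ell^2$ errors with $pb\le\ell$. Then the event
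\begin{quote}
the first $r$ errors occur within the budgets, $d_j\ge\ell^2$ for $r-\ell^2\le j<r$, and $d_r<c_2N\ell/\sigma$
\end{quote}
has probability at most $2\exp(-c_2N\ell/\sigma)$.
\end{lemma}

\begin{proof}
Apply Lemmas~\ref{many} and \ref{near} to all the synapses. Outside an event of probability $e^{-cN\ell/\sigma}$, at least $cN\ell/\sigma$ synapses lie below $\ell$ after error $r-\ell^2$. Apply Lemmas~\ref{many} and \ref{cross} to these synapses, with $n=\ell^2$.

For $\ell\ge2C_1$, the condition on the means follows from \eqref{mu}. For $\ell=1$, it can fail only if $d_{r-1}<4C_1^2$. In that case we first discard the wrong synapses, whose number is bounded.
\end{proof}

\section{Persistence of the errors and bounded hidden variables}

\begin{proposition}\label{persist}
There are $c_3,c_4,c_5>0$ with the following property. Let $\sqrt N\le\sigma\le c_4\sqrt{N/\kappa}$, and put $\ell=\lfloor c_3N/\sigma\rfloor$ and $L=\ell^2$. Then $e^{c_5L}\ge N^3$, and with probability $1-o(1)$ we have $d_r\ge L$ for all $r\le\sigma^2$. If $K\le\sigma$, the same holds for all $r\le e^{c_5L}$.
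\end{proposition}

\begin{proof}
We choose $c_3$ small, and then $c_4$ small in terms of $c_3$. We have
\begin{equation}\label{par}
L\le c_3^2N,\qquad \ell\ge\frac{c_3}{2c_4}\sqrt{\log N},\qquad \frac{\rho\sigma}{\ell}\le\frac{2c_4^2}{c_3}.
\end{equation}
With probability $1-o(1)$, $d_0\ge N/3>L$. Let $r$ be the first index with $d_r<L$. Until then $\epsilon\ge1/g$, where $g=C\sqrt N/\ell$, so that $pg\le C\rho/\ell$.

Suppose first that $r\le L$. By \eqref{wait}, outside an event of probability $o(1)$, the first $n$ errors take at most $2g(n+\sqrt\ell)$ steps, simultaneously for all $n\le\min(r,L)$. This budget, multiplied by $p$, is at most $\sqrt n$. For each $n\le L$, apply Lemmas~\ref{many} and \ref{cross} to all the synapses, starting from time $0$. They give $d_n\ge cN>L$, with failure probability $e^{-cN}$. Hence $\Prob(r\le L)=o(1)$.

For $r>L$, divide the errors into blocks of length $L$, counting backwards from $r$; the earliest block may be shorter. Give each block the budget $2gL$. By \eqref{wait}, a given block exceeds it with probability at most $e^{-cL}$. With these budgets,
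\[
\bar H(n)\le2pg(n+L)\le C\rho n/\ell+C\rho\ell .
\]
By \eqref{par} and $\rho=o(1)$, condition \eqref{budget} holds, and $2pgL\le\ell$. Moreover $c_2N\ell/\sigma\ge c_2L/c_3\ge L$. So Lemma~\ref{feed} bounds by $2e^{-L}$ the probability that a given index is the first with $d_r<L$ while the budgets are respected.

A union bound over indices and blocks up to $r_{\max}$ gives a failure probability of at most $o(1)+Cr_{\max}e^{-2c_5L}$, for an absolute constant $c_5$. By \eqref{par}, $e^{c_5L}\ge N^3\ge\sigma^2$ if $c_4$ is small. This proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a) and (c)]
Put $\sigma_0=c_4\sqrt{N/\kappa}$, which exceeds $\sqrt N$ for large $N$.

If $K\le\sigma_0$, apply Proposition~\ref{persist} with $\sigma=K$. With probability $1-o(1)$,
\[
T\ge M\ge e^{c_5L}\ge\max\big(N^3,e^{cN^2/K^2}\big).
\]
This proves (c), and also (a) in this case.

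If $K>\sigma_0$, take $\sigma=\sigma_0$. Then $M>\sigma_0^2$ with probability $1-o(1)$. For $t=\gamma N\kappa^{-3/2}$ with $\gamma\le1$, Lemma~\ref{avg} gives
\[
\Prob(T\le t)\le\Prob\big(s(t)>\sigma_0^2\big)+o(1)\le C\gamma^{2/3}+o(1).
\]
Choose $\gamma$ small in terms of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{curve}]
The upper bound is Lemma~\ref{avg}. For the lower bound, take $\sigma^2=(C/\delta)(t\sqrt N)^{2/3}$, which lies between $N$ and $\sigma_0^2$ in the stated range of $t$. By Lemma~\ref{avg}, $s(t)\le\sigma^2$ with probability at least $1-\delta/2$. Proposition~\ref{persist} then gives $d(t)\ge cN^2/\sigma^2$, and hence $\epsilon_t\ge c\sqrt N/\sigma$.
\end{proof}

\section{Convergence driven by reinforcement}

Reinforcement moves the synapses away from the origin. This lowers the number of errors still to come, and with it the noise that could bring them back. We iterate this argument over stages whose lengths decrease geometrically.

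\begin{proposition}\label{fast}
There is an absolute constant $A$ with the following property. Fix $B\ge1$, let $\rho>0$, and put $V=BN/\rho$. If $K\ge A\sqrt V+2$, then with probability at least $1-CB^{-1/2}-o(1)$,
\[
T\le C\sqrt B\,N\rho^{-3/2}\qquad\text{and}\qquad M\le V .
\]
\end{proposition}

\begin{proof}
For $0\le j\le J=\lceil\log_2\log N\rceil$, put
\[
V_j=4^{-j}V,\qquad y_j=A\,2^{j/2}\sqrt{V_j},\qquad \tau_j=\lceil y_j/p\rceil,\qquad t_0=0,\qquad t_{j+1}=t_j+2\tau_j .
\]
Let $t_*=t_{J+1}$. Then $t_*\le C\sqrt V/p=C\sqrt B\,N\rho^{-3/2}$. Also $y_j\le K-2$ and $V_j\ge N/(2\log N)^2$.

Let $\mathcal D_j$ be the event that $T\le t_j$ or $z_i(t_j)\ge-\beta\tau_j/2$ for all $i$. Let $\mathcal E_j$ be the event that $\mathcal D_j$ holds and $\sum_{t_j\le t<t_*}\epsilon_t\le V_j$. By Lemma~\ref{avg}, $\E\,s(t_*)\le CVB^{-2/3}$. So $\mathcal E_0$ and the bound $s(t_*)\le V$ each fail with probability at most $CB^{-2/3}$.

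Fix $j$, and condition on the history up to time $t_j$, assuming $\mathcal D_j$ and $T>t_j$. Let $\zeta$ be the minimum of $T$, $t_*$, and the first $t$ with $\sum_{t_j\le t'\le t}\epsilon_{t'}>V_j$. On $\mathcal E_j$, we have $\zeta=\min(T,t_*)$.

Let $O_i$ be the oscillation, over $[t_j,\zeta]$, of the martingale with increments $\Delta_i-\E[\Delta_i\mid\text{past}]$. Freedman's inequality \cite{freedman} states that a martingale started at $0$, with increments bounded by $a$ and predictable variance at most $v$, reaches modulus $u$ with probability at most $2\exp(-u^2/(2v+2au/3))$. Here $v\le2V_j$ by \eqref{inc}, so
\begin{equation}\label{osc}
\Prob(O_i\ge u)\le2\exp\big(-c\min(u^2/V_j,\,u)\big).
\end{equation}

Let $y\le K-2$, and suppose that the drift is at least $b\ge0$ whenever $z_i<y$. By considering the last time at which $z_i\ge y$, if there is one, we get
\[
z_i(t)\ge\min\big(y-2,\ z_i(t')+b(t-t')\big)-O_i\qquad(t_j\le t'\le t\le\zeta).
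\]
Use this first with $y=0$, $b=\beta/2$ and $t'=t_j$. It gives $z_i(t_j+\tau_j)\ge-2-O_i$. Use it again with $y=y_j$, $b=p$ and $t'=t_j+\tau_j$. It gives
\begin{equation}\label{lift}
z_i(t)\ge y_j-2-2O_i\qquad(t_{j+1}\le t\le\zeta).
\end{equation}

Let $j<J$. By \eqref{osc}, all $O_i$ are at most $C\sqrt{V_j\log N}$, with probability at least $1-1/N$. On the other hand,
\[
\beta\tau_{j+1}/2\ge cA\sqrt{V_j}/\rho\ge cA\sqrt{V_j\log N}.
\]
For $A$ large, \eqref{lift} thus shows that $\mathcal E_j$ implies $\mathcal D_{j+1}$, up to probability $1/N$.

Next, let $n_i$ be the number of times in $[t_{j+1},\zeta)$ at which synapse $i$ is wrong. By \eqref{lift}, $n_i>0$ requires $O_i\ge(y_j-2)/2$, and at the first such time $|z_i|\le2+2O_i$. Sum \eqref{lyap} from that time to $\zeta$, with $\sigma=\sqrt{V_j}$. This gives
\[
\beta\,\E n_i\le C\,\E\big[(O_i+\sqrt{V_j})\,\one\{O_i\ge(y_j-2)/2\}\big]\le C\sqrt{V_j}\,e^{-c2^j}.
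\]
By Lemma~\ref{one}(ii) and Cauchy--Schwarz,
\[
\E\sum_{t_{j+1}\le t<\zeta}\epsilon_t\le C\Big(\frac{t_*}N\sum_i\E n_i\Big)^{1/2}\le CVB^{-1/2}e^{-c2^j}.
\]
Hence $\Prob(\mathcal E_j\setminus\mathcal E_{j+1})\le C4^jB^{-1/2}e^{-c2^j}+1/N$. These bounds add up to $CB^{-1/2}+o(1)$.

Finally, $y_J\ge A\sqrt{V_J\log N}$. For $A$ large, \eqref{osc} makes the right side of \eqref{lift} positive for all $i$ when $j=J$, with probability $1-o(1)$. On $\mathcal E_J$ this excludes $T>t_*$.
\end{proof}

\section{Convergence driven by fluctuations}

It remains to treat very small rates, including the CP algorithm itself. In this section $B\ge1$ is fixed, and
\[
s_1=\Big\lfloor\frac{BN^2}{\log N}\Big\rfloor,\qquad \sigma=\sqrt{s_1},\qquad K\ge\sigma+1,\qquad \rho\le\frac{\log N}N .
\]
We first bound the number of errors, and then the time that they take.

Let $R=\lfloor\sqrt{c_6\log N}\rfloor$, with $c_6$ a small absolute constant. Put $Y=\sum_ie^{-z_i/R}$, and write $Y=Y_++Y_-$ for the contributions of the right and the wrong synapses. Call a state \emph{open} if $d\ge1$ and $Y\le R^2$.

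\begin{lemma}\label{escape}
From an open state, the solution is reached within the next $R^2$ errors with probability at least $\frac12N^{-1/4}$.
\end{lemma}

\begin{proof}
Put $n=R^2$ and $I=\{i:z_i\le n+1\}$. Then $|I|\le R^2e^{(n+1)/R}=N^{o(1)}$, and the synapses outside $I$ remain right during the next $n$ errors. The probability that some synapse of $I$ is reinforced in this period is at most $n|I|p/\beta\le N^{-1+o(1)}$.

Consider one of these errors, and fix the coordinates $x_I$. They determine the sum $A_-$ over the wrong synapses. Exactly $(A_-)_+$ values of the sum of the other $N-|I|$ coordinates give $A_->|A_+|$. These values are at most $|I|$ in modulus, so their probabilities agree up to a factor $1+O(|I|^2/N)$. Hence the law of $x_I$ is within total variation $O(|I|^2/N)$ of the law with density proportional to $(A_-)_+$.

This density is non-decreasing in each coordinate. By Harris's inequality \cite{harris}, such a law gives every increasing event at least its uniform probability. By Strassen's theorem \cite{strassen}, it can then be coupled coordinatewise above a uniform vector.

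We make this coupling at each error. The probability of reaching the solution is then at least
\[
\prod_{i\in I}\Prob(z_i+X_n>0)-N^{-1+o(1)},
\]
where $X_n$ is a sum of $n$ fair signs. For $z>0$,
\[
\Prob(z+X_n<0)\le\min\big(\tfrac12,e^{-z^2/2n}\big)\le\min\big(\tfrac12,2e^{-z/R}\big).
\]
For a wrong synapse, $Y\le R^2$ gives $|z|\le2R\log R\le n/4$, and so $\Prob(z+X_n>0)\ge ce^{-Cz^2/n}$. In both cases the factor is at least $\exp(-Ce^{-z/R})$. The product is thus at least $e^{-CY}\ge e^{-CR^2}\ge N^{-1/4}$, if $c_6$ is small.
\end{proof}

\begin{proposition}\label{errors}
$\Prob(M\ge s_1)\le CB^{-1/4}$.
\end{proposition}

\begin{proof}
Let $\zeta$ be the minimum of $T$ and the time of the $s_1$th error. For a function $F$ of the state, write $\langle F\rangle=\E\sum_{t<\zeta}F$. Then $\langle\epsilon\rangle=\E\min(M,s_1)$, and we have to show that this is at most $CB^{-1/4}s_1$. We use four estimates.

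\emph{Open states.} Start a trial whenever the state is open and no trial is running, and let it last for $R^2$ errors. By Lemma~\ref{escape}, the mean number of trials is at most $2N^{1/4}$. Therefore
\begin{equation}\label{e1}
\langle\epsilon\,\one_{\rm open}\rangle\le2R^2N^{1/4}\le\sqrt N .
\end{equation}

\emph{Wrong synapses.} By Lemma~\ref{one}(ii) and \eqref{occ},
\begin{equation}\label{e2}
\langle\epsilon\sqrt d\rangle\le C\beta\langle d\rangle\le CN\sigma .
\end{equation}

\emph{Right synapses near the origin.} Let $\psi(z)=Re^{-z/R}$ for $z\ge0$, let $\psi(z)=R-z-z^2/(2\sigma)$ on $[-\sigma,0]$, and let $\psi$ be constant below $-\sigma$. Then $0\le\psi\le R+\sigma$, $-1\le\psi'\le0$ and $\psi''\ge-1/\sigma$. By \eqref{clip}, $\psi(z')\ge\psi(z+\Delta)$.

For $z<0$, the drift of $\psi$ is at least $-\beta-1/\sigma\ge-2\beta$. For $z>0$, rule (R) contributes at least $-pe^{-z/R}$. Rule (E) adds a fair sign, and so contributes at least $c\epsilon e^{-z/R}/R$. The second term dominates, because $p/\epsilon\le C\rho=o(1/R)$. Summing over synapses and time, we find $c\langle\epsilon Y_+\rangle/R\le N(R+\sigma)+2\beta\langle d\rangle$. Thus
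\begin{equation}\label{e3}
\langle\epsilon Y_+\rangle\le CRN\sigma .
\end{equation}

\emph{Deep synapses.} Before time $T$ we have $Y\ge1$. By \eqref{inc} and \eqref{clip}, the next value $Y'$ satisfies
\[
\E Y'\le Y+\frac{C\epsilon Y}{R^2}-\frac{\beta Y_-}{2R}+Ne^{-(K-1)/R}.
\]
The last term is at most $\epsilon Y/R^2$. Hence the drift of $\log Y$ is at most $C\epsilon/R^2-\beta Y_-/(2RY)$. Initially $\log Y\le\log N+1$, and at time $\zeta$ we have $\log Y\ge-2$. Since $\beta\ge c\epsilon/\sqrt d$, it follows that
\begin{equation}\label{e4}
\Big\langle\frac{\epsilon\,Y_-}{Y\sqrt d}\Big\rangle\le C\Big(R\log N+\frac{s_1}R\Big)\le\frac{Cs_1}R .
\end{equation}

Put $v=B^{-1/4}R$. Every state with $d\ge1$ falls in at least one of four cases: it is open; or $\sqrt d>v$; or $Y_+\ge R^2/2$; or both $Y_-\ge Y/2$ and $\sqrt d\le v$. Applying \eqref{e1}--\eqref{e4} to the respective cases gives
\[
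\langle\epsilon\rangle\le\sqrt N+\frac{CN\sigma}v+\frac{CN\sigma}R+\frac{Cvs_1}R .
\]
Since $N\sigma/R\le CB^{-1/2}s_1$, the right side is at most $CB^{-1/4}s_1$.
\end{proof}

Each wait has mean at most $1/\beta$, which already gives $T=O(N^{5/2}/\log N)$ in probability. To gain the remaining factor $\sqrt{\log N}$, we show that $d$ is rarely much smaller than $\log N$. Proposition~\ref{persist} does not reach up to $s_1$, so we apply Lemma~\ref{feed} locally, starting from $d\ge1$.

\begin{proposition}\label{time}
If $\rho\le c_7(\log N)/(BN)$, where $c_7$ is a small absolute constant, then
\[
\Prob\big(M<s_1,\ T>CB^{3/2}N^{5/2}/(\log N)^{3/2}\big)=o(1).
\]
\end{proposition}

\begin{proof}
Put $\lambda=N/\sigma\sim\sqrt{(\log N)/B}$ and $\ell_0=\lceil2C_1\rceil$. Let $\ell_*$ be the largest number of the form $2^j\ell_0$ which is at most $c_2\lambda/4$. Let $g=C\sqrt N/\lambda$, with $C$ such that $\epsilon(d)\ge1/g$ for $d\ge\ell_*^2$.

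Let $b=3(\log N)/\beta$. With probability $1-o(1)$, none of the first $s_1$ waits exceeds $b$. Divide the first $s_1$ errors into consecutive \emph{epochs} of $W=\lceil N^2/(\log N)^6\rceil$ errors. There are at most $2B(\log N)^5$ epochs. An epoch is \emph{slow} if the waits for those of its errors which occur add up to more than $4gW$. If $M<s_1$ and no epoch is slow, then
\[
T\le4g(s_1+W)\le CB^{3/2}N^{5/2}/(\log N)^{3/2}.
\]

Fix an epoch $q$. Let $\mathcal G$ be the event that none of the first $s_1$ waits exceeds $b$ and that no earlier epoch is slow. It suffices to show that $\Prob(\mathcal G,\ q\text{ is slow})=O((\log N)^{-8})$.

Let $r>2\ell_*^2$ be such that error $r+1$ belongs to epoch $q$. We apply Lemma~\ref{feed} at indices $r'\in[r-2\ell_*^2,r]$, with $\ell\le\ell_*$. Take the epochs $1,\dots,q-2$ as blocks, with budget $4gW$ each. Take each later error up to index $r'-\ell^2$ as a block of its own, with budget $b$. There are at most $2W$ blocks of the second kind, and at least $W/2$ of them if any block of the first kind exists. Hence
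\[
\bar H(n)\le pb\min(n,2W)+12pgn .
\]
Here $pb\sqrt W=o(1)$ and $pg\sigma\le C\rho\sigma^2/N\le Cc_7$. So \eqref{budget} holds, with $2W$ in place of $W$. The last $\ell^2$ errors get the budget $b\ell^2$, and $pb\ell^2\le1$. On $\mathcal G$, all these budgets are respected.

Assume $\mathcal G$ and that error $r$ occurs. Lemma~\ref{feed} with $\ell=1$ gives $d_{r'}\ge c_2\lambda\ge\ell_0^2$ on the whole interval $[r-2\ell_*^2,r]$. Now take $\ell=\ell_0,2\ell_0,\dots,\ell_*$ in turn. If $d\ge\ell^2$ on an interval ending at $r$, the lemma gives $d\ge c_2\lambda\ell\ge4\ell^2$ on the same interval without its first $\ell^2$ indices. At most $\frac43\ell_*^2$ indices are removed in all, so we conclude that $d_r\ge\ell_*^2$.

We have used the lemma $O(\lambda^2\log\lambda)$ times, each with failure probability at most $2e^{-c_2\lambda}$. Therefore
\[
\Prob\big(\mathcal G,\ \text{error $r$ occurs},\ d_r<\ell_*^2\big)\le(\log N)^{-10}.
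\]

The waits of epoch $q$ that are spent with $d<\ell_*^2$ thus have total mean, on $\mathcal G$, at most
\[
b\big(W(\log N)^{-10}+2\ell_*^2+1\big).
\]
Since $b/g\le C(\log N)^{3/2}$, Markov's inequality shows that they add up to more than $2gW$ with probability $O((\log N)^{-8})$. By \eqref{wait}, the other waits add up to more than $2gW$ with probability at most $e^{-cW}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Choose $B$ so large that the failure probabilities in Propositions~\ref{fast} and \ref{errors} are below $\delta/2$ for large $N$. We may assume $c_7\le1$.

If $\rho\le c_7(\log N)/(BN)$, then $\kappa$ is within a factor $2$ of $(\log N)/N$, and Propositions~\ref{errors} and \ref{time} apply. Otherwise $\rho\le\kappa\le(1+B/c_7)\rho$, and Proposition~\ref{fast} applies. In both cases the condition on $K$ follows from $K\ge C\sqrt{N/\kappa}$, with $C$ depending only on $\delta$.
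\end{proof}

\section{Summary}

We have determined, up to constant factors and in probability, the solving time of CP and CP+R for a binary teacher and uniform binary inputs, when $p_r\le(N\log N)^{-1/2}$ and the hidden variables have a large enough range. The failure of CP seen in simulations is a slow convergence. The error signal gives no drift to a synapse which is already right, so the synapses leave the origin only by diffusion, and the errors become rarer as they do. Exact learning then takes order $N^{5/2}/(\log N)^{3/2}$ examples.

Reinforcement supplies the missing drift, and it shortens the learning time once $p_r$ is well above $N^{-3/2}\log N$. The same parameter $\kappa$ fixes the time $N\kappa^{-3/2}$, the number of errors $N/\kappa$, and, among bounds $K\ge\sqrt N$, the critical range $\sqrt{N/\kappa}$ of the hidden variables.

We have not computed the constants in these laws, and for small $K$ we have proved only a lower bound. The results do not cover rates of order $N^{-1/2}$, the near-threshold rule of SBPI itself, or the repeated presentation of a fixed set of patterns.

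\begin{thebibliography}{99}

\bibitem{bal} C.~Baldassi. Generalization learning in a perceptron with binary synapses. \emph{J.~Stat.~Phys.}, 136:902--916, 2009. arXiv:1211.3024.

\bibitem{bbbz} C.~Baldassi, A.~Braunstein, N.~Brunel, and R.~Zecchina. Efficient supervised learning in networks with binary synapses. \emph{Proc.~Natl.~Acad.~Sci.~USA}, 104, 2007. arXiv:0707.1295.

\bibitem{baum} E.~B. Baum. The perceptron algorithm is fast for nonmalicious distributions. \emph{Neural Computation}, 2:248--260, 1990.

\bibitem{cbd} M.~Courbariaux, Y.~Bengio, and J.-P. David. BinaryConnect: training deep neural networks with binary weights during propagations. \emph{Adv.~Neural Inf.~Proc.~Sys.}, 28, 2015.

\bibitem{evb} A.~Engel and C.~Van den Broeck. \emph{Statistical Mechanics of Learning}. Cambridge University Press, 2001.

\bibitem{freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann.~Probab.}, 3:100--118, 1975.

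\bibitem{harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc.~Cambridge Philos.~Soc.}, 56:13--20, 1960.

\bibitem{jxy} H.~Jeong, J.~Xin, and P.~Yin. Beyond discreteness: finite-sample analysis of straight-through estimator for quantization. Preprint, 2025.

\bibitem{jp} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann.~Statist.}, 11:286--295, 1983.

\bibitem{ku} W.~Kinzel and R.~Urbanczik. On-line learning in a discrete state space. arXiv:cond-mat/9705257, 1997.

\bibitem{lindley} D.~V. Lindley. The theory of queues with a single server. \emph{Proc.~Cambridge Philos.~Soc.}, 48:277--289, 1952.

\bibitem{rk} M.~Rosen-Zvi and I.~Kanter. Training a perceptron in a discrete weight space. arXiv:cond-mat/0102490, 2001.

\bibitem{strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann.~Math.~Statist.}, 36:423--439, 1965.

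\end{thebibliography}

\end{document}
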